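\documentstyle[aps,preprint,eqsecnum]{revtex}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{{\bf Z}}
\newcommand{\one}{{\bf 1}}
\newcommand{\N}{{\cal N}}
\newcommand{\qed}{\hfill$\Box$}

\begin{document}

\title{Parallel Algorithm and Optimal Resolution for Reading
the History of a Diffusion-limited Aggregate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The accuracy with which a cluster grown by {\em diffusion-limited
aggregation\/} (DLA) records its own history is determined for growth
from a single seed on $\Z^d$, $d\ge2$. An algorithm is described that
receives only the unlabeled set of $M$ occupied sites and estimates when
each particle arrived. It runs in parallel time $O(\log^4M)$ on
polynomially many processors. Let $p$ be the probability that a particle
had of sticking where it did. For a typical particle among the first $n$,
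the error in the arrival time is proved to be $n^{o(1)}/p$, provided that
$\log M=n^{o(1)}$. No method, however slow, achieves a smaller exponent.
In two dimensions the optimal error is $L^{1+o(1)}$, where $L$ is the
radius of the cluster when the particle arrived. For $d\ge4$, with high
probability, every particle is dated to within $O(p^{-1}\log M)$. The
proofs use no scaling assumptions.
\end{abstract}

\narrowtext

\section{Introduction}

The subject of this paper is the memory of diffusion-limited aggregation
(DLA)~\cite{WiSa}. Suppose that we are handed a finished cluster with no
labels on its particles. How accurately can we tell when each particle
arrived, and how long does it take to find out? We give upper and lower
bounds on the accuracy that agree, for typical particles, up to a
subpolynomial factor. The upper bound is attained by a highly parallel
algorithm.

We use the standard lattice model. A seed $X_1=0$ is placed in $\Z^d$.
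Random walkers come from infinity one at a time, and each stops at the
first site adjacent to the cluster. Write $A_n=\{X_1,\ldots,X_n\}$. Let
$B_n$ consist of $A_{n-1}$ and its neighbors, with $B_1=\{0\}$. Given the
past, $X_n$ is distributed according to $h_n$, the harmonic measure of
$B_n$ from infinity. We set
\begin{equation}
p_n=h_n(X_n),\qquad L_n=\max_{k\le n}|X_k|,
\end{equation}
where $|x|$ is the maximum norm. Thus $1/p_n$ is the natural waiting time,
counted in walkers, for a single attachment at the place where particle
$n$ sticks.

Moriarty, Machta, and Greenlaw~\cite{MoMaGr}, following
Bennett~\cite{Benn}, sought an exponent that measures the intrinsic
history dependence of DLA\@. They divided the growth into groups of
walkers that do not interfere with one another. Scaling arguments gave
$L^z$ groups for a cluster of radius $L$, with $z=D-D_2/2$. Here $D$ is
the fractal dimension and $D_q$ is the $q$th generalized dimension of the
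growth probabilities. This exponent belongs to a particular algorithm, and
Tillberg and Machta~\cite{TiMa} later found another with $z\approx1$
numerically. Growing a cluster from prescribed trajectories is
${\bf P}$-complete~\cite{MaGr}, but that is a worst-case statement. None
of these results says how much of its history a typical cluster retains.

That question can be posed without choosing an algorithm. A {\em dating
rule\/} is any procedure, possibly randomized and of unlimited cost, that
is given the set $A_M$ and assigns a number to each of its sites. Its
error for particle $n$ is the distance between $n$ and the number assigned
to $X_n$.

One more quantity is needed to state the results. Put
\begin{equation}
\rho(v)=|v|\quad(d=2),\qquad \rho(v)=|v|^{1/2}\quad(d=3),\qquad
\rho(v)=\min\{|v|,1\}\quad(d\ge4).
\end{equation}
Start a random walk at $X_n$ and let $Y$ be the site at which it first
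returns to $A_n$. If it never returns, draw $Y$ from the harmonic measure
of $A_n$. The {\em return length\/} $\ell_n$ is the mean of $\rho(Y-X_n)$,
given $X_1,\ldots,X_n$. Note that $\ell_n\le1$ for $d\ge4$. Throughout,
$C$ and $c$ are positive constants that depend only on $d$ and may change
from line to line.

\begin{theorem}
\label{thm:upper}
For each $d\ge2$ there is a deterministic dating rule $\tau$ that does not
use the position of the seed and is computable in parallel time
$O(\log^4M)$ with $M^{O(1)}$ processors, such that for $M\ge2$, with
probability at least $1-1/M$,
\begin{equation}
0\le n-\tau(X_n)\le\frac{C(1+\ell_n)\ln M}{p_n}
\qquad\mbox{for every }n\le M.
\label{eqn:upper}
\end{equation}
\end{theorem}

\begin{theorem}
\label{thm:lower}
For each $d\ge2$ and $0<\epsilon<1$ there is a $c_\epsilon>0$ with the
following property. For any dating rule $\tau'$ and any $2\le n\le M$,
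with probability at least $1-2^{-n}$,
\begin{equation}
1+|k-\tau'(X_k)|>\frac{c_\epsilon}{p_k\ln n}
\label{eqn:lower}
\end{equation}
for all but $\epsilon n$ of the indices $k\le n$.
\end{theorem}

For $d\ge4$ these bounds differ only by logarithms. We prove that the
return length is typically subpolynomial for $d=2$ and $3$, which gives
the main result. A random quantity is said to be $n^{o(1)}$ if its
logarithm divided by $\ln n$ tends to zero in probability.

\begin{theorem}
\label{thm:sharp}
Let $d\ge2$, and let $n\rightarrow\infty$ with $M\ge n$ and
$\ln M=n^{o(1)}$. Choose $J$ uniformly from $\{1,\ldots,n\}$,
independently of the growth. Then
\begin{equation}
1+|J-\tau(X_J)|=n^{o(1)}/p_J ,
\label{eqn:sharp}
\end{equation}
and for $d=2$ this equals $L_J^{1+o(1)}$. For every $\delta>0$, the
probability that a dating rule $\tau'$ has
$1+|J-\tau'(X_J)|\le n^{-\delta}/p_J$ tends to zero, uniformly over all
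rules.
\end{theorem}

Since $L_n=O(n^{2/3})$ almost surely in the plane~\cite{Ke87}, the error
there is at most $n^{2/3+o(1)}$. Moreover, $M$ may be larger than any
power of $n$. {\em Burying the first $n$ particles under
$\exp(n^{o(1)})$ later ones does not change the exponent of the accuracy
with which they can be dated.}

The theorems can be restated in the language of Ref.~\cite{MoMaGr} if one
assumes that $n\sim L^D$ and that typically $p_n\sim L^{-D_1}$. The number
of epochs that can be told apart in a cluster of radius $L$ is the mass
divided by the optimal error, so it scales with the exponent
\begin{equation}
z_{\rm rec}=D-D_1 .
\label{eqn:zrec}
\end{equation}
In the plane this is $D-1$, or about $0.71$ for the off-lattice estimate
of $D$~\cite{ToMe}. Equation~(\ref{eqn:zrec}) interprets the theorems and
is not used in proving them. We do not prove that $D$ exists, nor that
$1/p_J=o(n)$ when $d\ge3$. We also do not determine the least parallel
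time needed to sample a cluster.

Section~\ref{sec:potential} collects the potential theory that we need,
and Sec.~\ref{sec:previous} discusses earlier work and the ideas taken
from it. The algorithm and its running time are the subject of
Sec.~\ref{sec:algorithm}. Its error is bounded in Sec.~\ref{sec:error}.
Theorems~\ref{thm:lower} and~\ref{thm:sharp} are proved in
Sec.~\ref{sec:typical}, and Sec.~\ref{sec:conclusion} closes with open
questions.

\section{Introduction to Lattice Potential Theory}
\label{sec:potential}

The facts quoted in this section without a separate citation are standard;
see Ref.~\cite{LaLi}. Let $\Lambda(x,r)=\{y:|y-x|\le r\}$. Let
$\Delta F(x)$ be the average of $F$ over the neighbors of $x$, minus
$F(x)$. The potential kernel
\begin{equation}
a(v)=\int_{[-\pi,\pi]^d}\frac{1-\cos(v\cdot\theta)}
{1-d^{-1}\sum_i\cos\theta_i}\,\frac{d\theta}{(2\pi)^d}
\label{eqn:kernel}
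\end{equation}
satisfies $\Delta a=\delta_0$. For $d=2$,
$a(v)=(2/\pi)\ln(1+|v|)+O(1)$. For $d\ge3$, $a(v)=g(0)-g(v)$, where the
Green function obeys $0<g(v)\le C(1+|v|)^{2-d}$. In all cases, for a unit
vector $e$,
\begin{equation}
|a(v+e)-a(v)|\le C(1+|v|)^{1-d}.
\label{eqn:gradient}
\end{equation}
A finitely supported charge $\nu$ has potential
$U[\nu](y)=\sum_za(y-z)\nu(z)$, and we write $\nu(S)=\sum_{z\in S}\nu(z)$.

For a finite set $S$, let $h_S$ be its harmonic measure from infinity.
There is a constant $\kappa_S$ such that
\begin{equation}
U[h_S]=\kappa_S+G_S,\qquad G_S\ge0,\qquad G_S=0\mbox{ on }S.
\label{eqn:green}
\end{equation}
In particular $\Delta G_S=h_S$. If $S\subseteq S'$, then $G_{S'}\le G_S$
everywhere and $h_{S'}\le h_S$ on $S$. For $d\ge3$, the probability
${\rm Es}_S(x)$ that a walk from $x\in S$ never returns to $S$ equals
${\rm cap}(S)h_S(x)$, where ${\rm cap}$ is the capacity.

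For $x,y\in S$, let $Q_S(x,y)$ be the probability that a walk from $x$
first returns to $S$ at $y$. As in the Introduction, a walk that never
returns is assigned a site drawn from $h_S$. The matrix $Q_S$ is
stochastic. It is symmetric by path reversal and the formula for
${\rm Es}_S$.

\begin{lemma}
\label{lem:return}
For $x\in S$ and $z\in\Z^d$,
\begin{equation}
\sum_{y\in S}Q_S(x,y)\,[a(y-z)-a(x-z)]\ge\delta_z(x)-h_S(x),
\end{equation}
with equality if $z\in S$.
\end{lemma}

{\em Proof.} The function $F=a(\cdot-z)-U[h_S]$ is bounded and has
$\Delta F=\delta_z-h_S$. Its $h_S$-average is $G_S(z)\ge0$, and for
$d\ge3$ it vanishes at infinity. Follow a walk from $x$, from its first
step until it is in $S$. Along this stretch $F$ is a submartingale, so
\[
F(x)+\Delta F(x)\le
{\rm E}\,[F(\mbox{return site});\ \mbox{the walk returns}]
\le\sum_yQ_S(x,y)F(y).
\]
If $z\in S$, then $F$ is a martingale and $G_S(z)=0$, so both inequalities
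are equalities. Finally, $F=a(\cdot-z)-\kappa_S$ on $S$. \qed

Four further facts are needed when $d=2$.
\begin{enumerate}
\item[(P1)] If $F\subseteq\Lambda(x,r)$ and $r'\ge3r/2\ge3$, then the sum
over $y\in F$ of the probability that a walk from $y$ leaves
$\Lambda(x,r')$ before returning to $F$ is at most $C/\ln(r'/r)$. This is
the bound on the conductance of an annulus.
\item[(P2)] A walk from a site $x$ of a horizontal or vertical line leaves
$\Lambda(x,r)$ before returning to the line with probability at most
$C/r$.
\item[(P3)] A walk started within distance $t\ge1$ of a connected set of
diameter at least $r$ travels a distance $r$ before hitting the set with
probability at most $C(t/r)^{1/2}$. This is the Beurling
estimate~\cite{Ke87b}.
\item[(P4)] Fix $\delta>0$. The $h_S$-measure of
$\{x:L^{-1-\delta}\le h_S(x)\le L^{-1+\delta}\}$ tends to one as
$L\rightarrow\infty$, uniformly over connected sets $S\ni0$ of radius $L$.
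This follows from Lawler's discrete Makarov theorem~\cite{La93}.
\end{enumerate}

\section{Previous Work on the History of a Cluster}
\label{sec:previous}

Arrival times have been estimated from a final configuration for random
trees. Briend, Giraud, Lugosi, and Sulem~\cite{BrGiLuSu} give upper and
lower bounds for uniform and preferential attachment and survey that
literature. In those models the mean error for late vertices is comparable
to the size of the tree. Theorem~\ref{thm:sharp} shows that planar DLA
keeps a much finer record of its typical particles.

The reason comes from Laplacian growth, the noiseless continuum relative
of DLA\@. That process conserves the harmonic moments of the exterior of
the cluster~\cite{Ri}. Although it is unstable forward in time, its time
reversal is described by an obstacle problem~\cite{ElJa}. Obstacle
problems also govern internal aggregation on the lattice~\cite{LePe}.
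Mineev-Weinstein and Mainieri~\cite{MiMa} observed numerically that the
conservation laws survive in DLA\@. Our algorithm solves a smoothed
obstacle problem with an added term, centered on the site being dated,
that dominates the noise. Because of this term, the error can be bounded
without any regularity of the cluster or of the solution.

Dembo and Junge~\cite{DeJu} recently used martingales built from harmonic
functions to prove that lattice DLA has a boundary of linear size. Their
concentration argument exploits the fact that a site is occupied only
once, and we use the same device in Lemma~\ref{lem:cage}. Our treatment of
three dimensions combines Kesten's counting of paths~\cite{Ke87,Ke90} with
the capacity increments used by Halsey~\cite{Ha} and by Losev and
Smirnov~\cite{LoSm}. Newton steps controlled in the maximum norm are
familiar from matrix scaling~\cite{CoMaTsVl}.

\section{New Parallel Algorithm for Dating Particles}
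\label{sec:algorithm}

The algorithm rests on an electrostatic picture. By Eq.~(\ref{eqn:green}),
the mean potential of a new particle is constant on the existing cluster
and no smaller elsewhere. The particles that arrive after a site $x$
therefore form a Faraday cage: up to noise, their potential is minimal at
$x$. To date $x$, we ask how much of the cluster must be neutralized
before the remainder has this property.

Write $A=A_M$ and $\rho_x=\rho(\cdot-x)$. Let $K=C_0\lceil\log_2M\rceil$,
where the integer $C_0$ depends only on $d$ and is fixed in
Sec.~\ref{sec:error}. For $x\in A$ and $s\in\{1,\ldots,M\}$, consider the
Poisson--Boltzmann equation
\begin{equation}
w=U[\one_A-\mu]+K\rho_x+{\rm const},\qquad
\mu=e^{-w},\qquad \mu(A)=s+1,
\label{eqn:PB}
\end{equation}
for functions $w$ and $\mu$ on $A$. It describes a cloud $\mu$ of
counter-ions that is attracted toward $x$. The algorithm has four steps.

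\begin{enumerate}
\item Compute the vector $h_A$ and the matrix $\N=I-Q_A$.
\item For all pairs $(x,s)$ in parallel, compute the solution $w$ of
Eq.~(\ref{eqn:PB}) to within $1/10$ at every site.
\item Compare the computed value of $w(x)$ with $\ln M+1/2$. Accept the
pair if it is smaller. Thus every pair with $w(x)\le\ln M$ is accepted,
and no pair with $w(x)>\ln M+1$ is accepted.
\item Let $\tau(x)$ be the least $s$ for which $(x,s)$ is accepted, or $M$
if there is none.
\end{enumerate}

We now show that Eq.~(\ref{eqn:PB}) has a unique solution and bound the
time for each step on a parallel random-access machine. The argument
applies to any connected set $A$ of $M\ge2$ sites. We use the fact that a
matrix of order $O(M)$ with entries of $O(\log M)$ bits can be inverted in
time $O(\log^2M)$ with polynomially many processors~\cite{BoCoPi}.

The matrix $\N$ is symmetric and positive semidefinite. Its kernel
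consists of the constants, because $Q_A(y,y')\ge1/(2d)$ for neighboring
sites. Lemma~\ref{lem:return} gives
\begin{equation}
\N U[\nu]=\nu(A)h_A-\nu\qquad\mbox{for every charge $\nu$ on $A$}.
\label{eqn:DtN}
\end{equation}
Hence Eq.~(\ref{eqn:PB}) is equivalent to the case $b=1$ of
\begin{equation}
\N w-e^{-w/b}=f,\qquad f=(M-s-1)h_A-\one_A+K\N\rho_x .
\label{eqn:family}
\end{equation}
Indeed, $f(A)=-(s+1)$, so any solution of Eq.~(\ref{eqn:family}) has
$\mu(A)=s+1$ for $\mu=e^{-w/b}$. The function $w-U[\one_A-\mu]-K\rho_x$
then lies in the kernel of $\N$.

For each $b>0$, Eq.~(\ref{eqn:family}) is the condition for a critical
point of
\[
{\textstyle\frac12}\,w\cdot\N w+b\sum_ye^{-w(y)/b}-f\cdot w .
\]
This function is strictly convex. It tends to infinity along every ray,
since $f(A)<0$. There is therefore exactly one solution $w_b$. We also
have a comparison principle:
\begin{equation}
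\N\bar w-e^{-\bar w}\ge f\mbox{ on }A\quad\Longrightarrow\quad
w_1\le\bar w\mbox{ on }A.
\label{eqn:compare}
\end{equation}
At a positive maximum of $w_1-\bar w$ we would have $\N(w_1-\bar w)\ge0$
and $e^{-\bar w}>e^{-w_1}$, contradicting the hypothesis.

In Step~1 we first evaluate $a(v)$ for $|v|\le M$. The integrand in
Eq.~(\ref{eqn:kernel}) is $O(M^2)$, and its gradient is polynomially
bounded outside a polynomially small neighborhood of the origin. A Riemann
sum with polynomially many terms thus gives any prescribed
inverse-polynomial accuracy. Next consider the linear map that takes a
charge $\nu$ on $A$ and a number $\kappa$ to the function
$u=U[\nu]+\kappa$ on $A$ and the number $m=\nu(A)$. By Eq.~(\ref{eqn:DtN})
it is invertible, with $\nu=mh_A-\N u$ and $\kappa=u-U[\nu]$. The map and
its inverse have polynomially bounded entries. Inverting an
$O(\log M)$-bit approximation therefore yields $h_A$ and $\N$ to any
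prescribed inverse-polynomial accuracy, in time $O(\log^2M)$.

In Step~2 we lower $b$ from a large value to $1$. The following estimate
allows $b$ to fall quickly.

\begin{lemma}
\label{lem:path}
Let $V=\ln[(2d+1)M^2]$. For $b\ge1$, $\|dw_b/db\|_\infty\le2V$.
\end{lemma}

{\em Proof.} Let $v=w_b/b$, let $E$ be the diagonal matrix with entries
$e^{-v(y)}/b$, and let $R=(\N+E)^{-1}$. Implicit differentiation of
Eq.~(\ref{eqn:family}) gives $dw_b/db=REv$. By the maximum principle $R$
has nonnegative entries. Since $\N\one_A=0$, the matrix $RE$ is
stochastic.

The entries of $e^{-v}$ sum to $s+1$. Hence $v\ge-\ln(M+1)\ge-V$, and some
site $y_0$ has $E(y_0)\ge1/(bM)$. Apply the Cauchy--Schwarz inequality
along a self-avoiding path in $A$ from $y_0$ to $y$. For any function $F$
this gives
\[
F(y)^2\le(bM+2dM)\;F\cdot(\N+E)F .
\]
Taking $F=R(\cdot,y)$ bounds $R(y,y)$. As $R$ is positive definite,
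\begin{equation}
0\le R(y',y)\le(b+2d)M\qquad\mbox{for all }y',y.
\label{eqn:inverse}
\end{equation}
In any coordinate of $REv$, the sites with $|v|\le V$ contribute at most
$V$ in absolute value. The other sites have $v>V$ and together contribute
at most $(2d+1)M^2Ve^{-V}=V$. \qed

The representation $w_b=U[\one_A-\mu]+K\rho_x+{\rm const}$ and
Eq.~(\ref{eqn:gradient}) show that $w_b$ varies over $A$ by $O(M^2)$,
uniformly in $b$. Choose $b_0=O(M^2)$ so that this variation is at most
$b_0/20$. The number $b_0\ln[M/(s+1)]$ lies between the extreme values of
$w_{b_0}$, so this constant is a starting approximation with error at most
$b_0/20$.

Suppose that $\|\tilde w-w_b\|_\infty\le b/10$, and put
$b'=\max\{1,\,b-b/(40V)\}$. By Lemma~\ref{lem:path},
$\|\tilde w-w_{b'}\|_\infty\le3b/20\le b'/4$. Take one Newton step,
\begin{equation}
\tilde w'=\tilde w-(\N+\tilde E)^{-1}(\N\tilde w-e^{-\tilde w/b'}-f),
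\qquad\tilde E={\rm diag}(e^{-\tilde w/b'}/b').
\end{equation}
By the mean value theorem there is a diagonal matrix $\bar E$, with
entries within a factor $e^{1/4}$ of those of $\tilde E$, such that
\[
\tilde w'-w_{b'}=(\N+\tilde E)^{-1}(\tilde E-\bar E)(\tilde w-w_{b'}).
\]
The matrix $(\N+\tilde E)^{-1}\tilde E$ is stochastic, so the new error is
at most $(e^{1/4}-1)b'/4<0.08\,b'$. This leaves $0.02\,b'$ for rounding.
All quantities in the step are polynomially bounded, and
Eq.~(\ref{eqn:inverse}) holds for $(\N+\tilde E)^{-1}$ up to a factor
$e^{1/4}$. Precision of $O(\log M)$ bits therefore restores the bound
$b'/10$.

We reach $b=1$ after $O(V\ln b_0)=O(\log^2M)$ Newton steps, so Step~2
takes time $O(\log^4M)$. Steps~3 and~4 take time $O(\log M)$. Only
differences of positions enter the computation, so the seed need not be
identified. This proves the computational part of Theorem~\ref{thm:upper}.

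\section{Analysis of the Error of the Algorithm}
\label{sec:error}

We first make the Faraday cage quantitative. The rest of the proof of
Theorem~\ref{thm:upper} is deterministic.

There is a constant $C_1$ such that, for $x,y\in\Lambda(0,M)$,
\begin{eqnarray}
\max_z|a(x-z)-a(y-z)|&\le&C_1\rho(y-x),\label{eqn:sup}\\
\sum_{z\in\Lambda(0,M)}[a(x-z)-a(y-z)]^2&\le&C_1^2\rho(y-x)^2\ln M.
\label{eqn:square}
\end{eqnarray}
For $d=2$, both bounds follow from Eq.~(\ref{eqn:gradient}) when $x$ and
$y$ are neighbors, and then in general from the triangle inequality along
a path. For $d\ge3$ the kernel is bounded, which gives
Eq.~(\ref{eqn:sup}). For $d=3$, put $r=|y-x|$. The terms with $|z-x|\le4r$
sum to $O(r)$ by the bound on $g$. The remaining terms are
$O(r^2|z-x|^{-4})$ and also sum to $O(r)$. For $d\ge4$, the sum of $g^2$
over $\Lambda(0,2M)$ is $O(\ln M)$. We fix $C_0\ge(24d+12)C_1$.

\begin{lemma}
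\label{lem:cage}
Let $U_n=U[\one_{A_M\setminus A_n}]$. With probability at least $1-1/M$,
\begin{equation}
U_n(x)-U_n(y)\le{\textstyle\frac12}K\rho(y-x)
\qquad\mbox{for all }n\le M,\ x\in A_n,\ y\in A_M.
\label{eqn:cage}
\end{equation}
\end{lemma}

{\em Proof.} Fix $n$ and distinct sites $x,y\in\Lambda(0,M)$, and let
\[
\psi(z)=\frac{a(x-z)-a(y-z)}{2C_1\rho(y-x)},\qquad
m_k=\sum_zh_k(z)\psi(z).
\]
Then $|\psi|\le1/2$. Since $e^{t-t^2}\le1+t$ for $|t|\le1/2$, the
conditional mean of $\exp[\psi(X_k)-\psi(X_k)^2]$ given the past is at
most $1+m_k\le e^{m_k}$. Hence
\[
Z=\exp\sum_{k=n+1}^M[\psi(X_k)-\psi(X_k)^2-m_k]
\]
has mean at most one. There are at most $M(2M+1)^{2d}\le M^{6d+1}$ triples
$(n,x,y)$. With probability at least $1-1/M$, all of them have
$Z\le M^{6d+2}$.

Suppose that this holds and that $x\in A_n$. For $k>n$ we have $x\in B_k$,
so $m_k\le0$ by Eq.~(\ref{eqn:green}). The sites $X_k$ are distinct, so
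Eq.~(\ref{eqn:square}) gives $\sum_k\psi(X_k)^2\le\ln M$. Therefore
$\sum_{k>n}\psi(X_k)\le(6d+3)\ln M$, which implies Eq.~(\ref{eqn:cage}).
\qed

{\em Proof of Eq.~(\ref{eqn:upper}).} Assume Eq.~(\ref{eqn:cage}), fix
$n$, and put $x=X_n$.

We first show that $(x,n)$ is accepted. Let
$\bar\mu=\one_{A_n}+\one_A/M$, a charge of total mass $n+1$, and define
\begin{equation}
\bar w(y)=U[\one_A-\bar\mu](y)-U[\one_A-\bar\mu](x)+K\rho_x(y)+\ln M .
\end{equation}
Here $U[\one_A-\bar\mu]=U_n-U[\one_A]/M$. Equations~(\ref{eqn:cage})
and~(\ref{eqn:sup}) give
\[
\bar w\ge(K/2-C_1)\rho_x+\ln M\ge\ln M\qquad\mbox{on }A,
\]
so $e^{-\bar w}\le1/M\le\bar\mu$. By Eq.~(\ref{eqn:DtN}),
$\N\bar w=f+\bar\mu$, where $f$ is taken with $s=n$. The comparison
principle~(\ref{eqn:compare}) now gives $w(x)\le\bar w(x)=\ln M$. The pair
is accepted, and $\tau(x)\le n$.

Next let $(x,s)$ be any accepted pair, with solution $w$ and
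$\mu=e^{-w}$. For a function $F$ on $A$, define
\begin{equation}
{\cal D}F=\sum_{y\in A_n}Q_{A_n}(x,y)\,[F(y)-F(x)].
\end{equation}
This operation refers to the true cluster at time $n$ and appears only in
the analysis. We have $w(x)\le\ln M+1$ by acceptance, and $w\ge-\ln(M+1)$
because $\mu(A)\le M+1$. Hence
\begin{equation}
{\cal D}w\ge-2\ln(M+1)-1.
\label{eqn:Dw}
\end{equation}
On the other hand,
\[
w=U_n+U[\one_{A_n}]-U[\mu]+K\rho_x+{\rm const}.
\]
By definition ${\cal D}\rho_x=\ell_n$. Equation~(\ref{eqn:cage}), with the
two sites exchanged, gives ${\cal D}U_n\le K\ell_n/2$. Writing
$q=h_{A_n}(x)$, we obtain from Lemma~\ref{lem:return}
\[
{\cal D}U[\one_{A_n}]=1-nq,\qquad{\cal D}U[\mu]\ge-(s+1)q .
\]
Combining these relations with Eq.~(\ref{eqn:Dw}) yields
\begin{equation}
(n-s-1)\,q\le{\textstyle\frac32}K\ell_n+2\ln(M+1)+2 .
\end{equation}
Since $A_n\subseteq B_n$, we have $q\ge p_n$. Taking $s=\tau(x)$ completes
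the proof of Theorem~\ref{thm:upper}. \qed

\section{Results for Typical Particles}
\label{sec:typical}

We begin with the limit on all dating rules. It comes from the fact that
there are only exponentially many clusters, which is too few to encode a
finer history.

{\em Proof of Theorem~\ref{thm:lower}.} The growth after step $n$ can be
generated from the set $A_n$ and a supply of independent random numbers.
Condition on these numbers and on those used by the rule. The law of the
first $n$ steps is unchanged, and on the event $A_n=S$ the dates of the
sites of $S$ are given by a fixed function $\tau_S$. There are at most
$(2d)^{2n}$ possible sets $S$, since each is the range of a path of
$2(n-1)$ steps from the origin.

Fix $S$ and put $\theta=c_\epsilon/\ln n$. Without conditioning on $A_n$,
let $N_S$ count the indices $k\le n$ for which
\[
X_k\in S\qquad\mbox{and}\qquad
h_k(X_k)\le\frac{\theta}{1+|k-\tau_S(X_k)|}.
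\]
Whatever the history, the conditional probabilities of these $n$ events,
each given its past, sum to at most
\[
\sum_{x\in S}\sum_{k=1}^n\frac{\theta}{1+|k-\tau_S(x)|}
\le2\theta n(1+\ln n)\le6c_\epsilon n .
\]
The exponential supermartingale then gives
${\rm E}\,\lambda^{N_S}\le\exp[6c_\epsilon n(\lambda-1)]$ for
$\lambda\ge1$. Choose $c_\epsilon=(8d^2)^{-1/\epsilon}\epsilon/(6e)$ and
$\lambda=\epsilon/(6c_\epsilon)$. By Markov's inequality,
\[
{\rm P}(N_S\ge\epsilon n)\le(6ec_\epsilon/\epsilon)^{\epsilon n}
=(8d^2)^{-n}.
\]
The number of indices violating Eq.~(\ref{eqn:lower}) is $N_{A_n}$, so
summing over $S$ proves the theorem. \qed

It remains to control the return length for $d=2$ and $3$. In both cases
we need to know that a large value of $G_S$ forces a large flux of walkers
onto the nearby part of $S$.

\begin{lemma}
\label{lem:flux}
Let $S$ be finite and connected, let $x\in S$, and suppose that $S$ has a
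site at distance at least $r$ from $x$, where $r\ge2$ is an integer. Then
\begin{equation}
\max_{\Lambda(x,r)}G_S\le C\beta_r\,h_S(\Lambda(x,2r)),
\end{equation}
where $\beta_r=1$ for $d=2$ and $\beta_r=(\ln r)/r$ for $d=3$.
\end{lemma}

{\em Proof.} Let $g_\Lambda$ be the Green function of the walk killed on
leaving $\Lambda=\Lambda(x,2r)$. The function
\[
H(y)=G_S(y)+\sum_{z\in\Lambda}g_\Lambda(y,z)h_S(z)
\]
is harmonic in $\Lambda$ and satisfies $H\ge G_S\ge0$. By connectivity
there are sites $z_j\in S$ with $|z_j-x|=j$ for $1\le j\le r$. Harnack's
inequality and $G_S(z_j)=0$ give
\[
r\max_{\Lambda(x,r)}G_S\le C\sum_jH(z_j)
=C\sum_{z\in\Lambda}h_S(z)\sum_jg_\Lambda(z_j,z).
\]
The kernel estimates of Sec.~\ref{sec:potential} bound $g_\Lambda(y,z)$ by
$C\ln[Cr/(1+|y-z|)]$ for $d=2$ and by $C/(1+|y-z|)$ for $d=3$. Also,
$|z_j-z|$ is at least the difference between $j$ and $|z-x|$. The last sum
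over $j$ is therefore $O(r)$ for $d=2$ and $O(\ln r)$ for $d=3$. \qed

Let $\eta_k(r)$ be the probability that a walk from $X_k$ leaves
$\Lambda(X_k,r)$ before returning to $A_k$. The site $Y$ in the definition
of $\ell_k$ satisfies
\begin{equation}
|Y-X_k|\le2L_k,\qquad{\rm P}(|Y-X_k|>2r)\le\eta_k(r)\quad(r\ge1).
\label{eqn:jump}
\end{equation}

\begin{lemma}
\label{lem:two}
Let $d=2$. For every $\gamma>0$, ${\rm P}(\ell_k>k^\gamma)\rightarrow0$ as
$k\rightarrow\infty$.
\end{lemma}

{\em Proof.} Condition on $A_{k-1}$, and write $B=B_k$, $h=h_k$, and
$X=X_k$. The radius $L$ of $B$ satisfies $c\sqrt k\le L\le k$. Call an
event {\em likely\/} if its conditional probability tends to one uniformly
in $A_{k-1}$. Fix $\delta<\min\{\gamma,1\}/7$ with $1/\delta$ an integer.
Lengths are rounded down to integers where necessary.

We claim that for each integer $j$ with $3\le j<1/\delta$, and
$r=L^{j\delta}$, it is likely that
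\begin{equation}
\eta_k(r)\le L^{5\delta}/r .
\label{eqn:claim}
\end{equation}
There are boundedly many values of $j$. By Eq.~(\ref{eqn:jump}), the claim
makes it likely that
\[
\ell_k\le2L^{3\delta}+\sum_j2L^{(j+1)\delta}\eta_k(L^{j\delta})
\le(4/\delta)L^{6\delta},
\]
which proves the lemma. To prove the claim, we first show that $h$ is
carried by few squares of side comparable to $r$.

Put $t=rL^{-\delta}$ and $u=rL^{-2\delta}$. Tile the plane by the squares
$v+\{0,\ldots,t-1\}^2$ with $v\in t\Z^2$, and let $B'$ be the union of
those that meet $B$. This set is connected and has radius between $L$ and
$2L$. Write $h'=h_{B'}$ and $G'=G_{B'}$. The walker enters $B'$ at a site
$X'$ with law $h'$ and then continues to $X$. By (P3) and (P4), it is
likely that
\begin{equation}
|X-X'|\le r/4,\qquad h'(X')\ge L^{-1-\delta}.
\label{eqn:likely}
\end{equation}

For $x\in B'\cap\Lambda(v,m)$, optional stopping and $h'=\Delta G'$ give
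\begin{equation}
h'(x)\le{\rm P}_x[\mbox{leave $\Lambda(v,m)$ before returning to $B'$}]\,
\max_{\Lambda(v,m+1)}G' .
\label{eqn:exit}
\end{equation}
Take a corner $v\in t\Z^2$ for which $F=B'\cap\Lambda(v,u+2)$ is nonempty,
and sum Eq.~(\ref{eqn:exit}) over $F$ with $m=t$. Use (P1) for the
probabilities. For the maximum, use Lemma~\ref{lem:flux} with radius $2t$
about a site of $F$. The result is
\[
h'(F)\le\frac{C}{\ln(t/u)}\,h'(\Lambda(v,5t)).
\]
The squares $\Lambda(v,5t)$ have bounded overlap. Summing over $v$ shows
that $X'$ is likely to be farther than $u+2$ from every corner.

In that event $X'$ lies on a side of a tile of $B'$ that extends beyond
$\Lambda(X',u)$ in both directions. Equation~(\ref{eqn:exit}) and (P2)
then give
\[
\max_{\Lambda(X',u+1)}G'\ge cu\,h'(X').
\]
When Eq.~(\ref{eqn:likely}) holds, $\Lambda(X',u+1)$ is contained in
$\Lambda(X,r/2)$. Since $G_B\ge G'$, Lemma~\ref{lem:flux} shows that it is
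likely that
\begin{equation}
h(\Lambda(X,r))\ge c\,rL^{-1-3\delta}.
\label{eqn:heavy}
\end{equation}

Call a site {\em heavy\/} if it satisfies Eq.~(\ref{eqn:heavy}) in place
of $X$. Now tile the plane by squares of side $r/4$. By bounded overlap,
at most $CL^{1+3\delta}/r$ of these tiles contain a heavy site. For
$x\in B\setminus A_{k-1}$, let $\xi(x)$ be the probability that a walk
from $x$ leaves $\Lambda(x,r)$ before hitting $A_{k-1}$. Then
$\eta_k(r)\le\xi(X)$.

The sum of $\xi$ over any one tile is at most $C$. To see this, choose a
site $v$ in the tile and let $F=A_{k-1}\cap\Lambda(v,r/4+1)$. Every $x$ in
the sum has a neighbor in $F$, from which a walk steps to $x$ with
probability $1/4$. With probability at least $\xi(x)$ it then leaves
$\Lambda(v,r/2)$ before returning to $F$. Thus (P1) bounds the sum.
Consequently
\[
{\rm E}\,[\xi(X);\ X\mbox{ is heavy},\ h(X)\le L^{-1+\delta}]
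\le L^{-1+\delta}\,CL^{1+3\delta}/r=CL^{4\delta}/r .
\]
Both conditions inside the expectation are likely, the second by (P4).
Markov's inequality gives Eq.~(\ref{eqn:claim}). \qed

No analogue of (P4) is available in three dimensions. There we use the
growth process itself.

\begin{lemma}
\label{lem:three}
Let $d=3$, and let $J$ be uniform on $\{1,\ldots,n\}$ and independent of
the growth. For every $\gamma>0$, ${\rm P}(\ell_J>n^\gamma)\rightarrow0$
as $n\rightarrow\infty$.
\end{lemma}

{\em Proof.} We first bound the local mass from below. Fix an integer
$t\ge2$ and a site $x$ with $|x|\ge2t$. Suppose that $y\in\Lambda(x,t)$
has $h_k(y)>0$. The connected set $B_k$ then contains both $y$ and the
origin, and $|y|\ge t$. Lemma~\ref{lem:flux} gives
\[
h_k(y)=\Delta G_{B_k}(y)\le\zeta\,h_k(\Lambda(x,3t)),
\qquad\zeta=C(\ln t)/t .
\]
List, in order, the walkers that stick in $\Lambda(x,3t)$. Given the
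preceding ones, each has probability at most $\zeta$ of sticking at any
prescribed site of $\Lambda(x,t)$.

If $x\in A_n$, then repeatedly passing to an older neighbor produces a
path of $t$ sites in $\Lambda(x,t)$ that ends at $x$ and was occupied in
order. There are at most $6^t$ such paths. Therefore, for
$m=\lfloor t/(12e\zeta)\rfloor$, the probability that $x\in A_n$ while
$A_n$ has at most $m$ sites in $\Lambda(x,3t)$ is bounded by
\[
6^t{m\choose t}\zeta^t\le(6em\zeta/t)^t\le2^{-t}.
\]
Sum over $x\in\Lambda(0,n)$ and $t\ge n^\gamma/4$. With probability
tending to one, for all such $t$, every $x\in A_n$ with $|x|\ge2t$ has at
least $ct^2/\ln t$ sites of $A_n$ within distance $3t$. We assume this
from now on.

Let $r$ be a power of two with $n^\gamma\le r<L_n$, and tile $\Z^3$ by
cubes of side $t=r/4$. By bounded overlap, at most $C+Cn(\ln r)/r^2$ cubes
meet $A_n$. Some site of $A_n$ has norm at least $2t$, so
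$n\ge cr^2/\ln r$ and the first term may be absorbed in the second.

Suppose that $X_k$ lies in a given cube. Let $F$ be the part of $A_{k-1}$
in that cube, and let $F'=F\cup\{X_k\}$. The sweeping identity
${\rm cap}(F)=\sum_{y\in F'}{\rm Es}_{F'}(y)\,{\rm P}_y(\mbox{visit }F)$,
in which a visit at time zero counts, gives
\[
{\rm cap}(F')-{\rm cap}(F)
={\rm Es}_{F'}(X_k)\,{\rm P}_{X_k}(\mbox{never visit }F)
\ge{\rm Es}_{F'}(X_k)^2\ge c\,\eta_k(r)^2 .
\]
The last inequality holds because a walk that has left $\Lambda(X_k,r)$
avoids the cube forever with probability at least $c$. The increments
within one cube sum to at most its capacity, which is $O(r)$. Summing over
the cubes, we find
\begin{equation}
\frac1n\sum_{k\le n}r\,\eta_k(r)^2\le C\ln n .
\end{equation}
By Eq.~(\ref{eqn:jump}),
$\ell_k\le2n^{\gamma/2}+2\sum_rr^{1/2}\eta_k(r)$, where $r$ runs over the
powers of two just considered. The Cauchy--Schwarz inequality now gives
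\[
\frac1n\sum_{k\le n}\ell_k\le2n^{\gamma/2}+C(\ln n)^{3/2},
\]
and Markov's inequality completes the proof. \qed

{\em Proof of Theorem~\ref{thm:sharp}.} In every dimension
$1+\ell_J=n^{o(1)}$. This is immediate for $d\ge4$ and is
Lemma~\ref{lem:three} for $d=3$. For $d=2$ it follows from
Lemma~\ref{lem:two}, since $J\ge\sqrt n$ with probability tending to one.
Theorem~\ref{thm:upper} and the hypothesis on $M$ give the upper bound in
Eq.~(\ref{eqn:sharp}).

Fix $\delta>0$ and $0<\epsilon<1$. For large $n$ we have
$n^{-\delta}<c_\epsilon/\ln n$. By Theorem~\ref{thm:lower}, any rule then
satisfies $1+|J-\tau'(X_J)|\le n^{-\delta}/p_J$ with probability at most
$\epsilon+2^{-n}$. Since $\epsilon$ is arbitrary, this proves the last
assertion of the theorem and the lower bound in Eq.~(\ref{eqn:sharp}).

For $d=2$, the radius of $B_J$ differs from $L_J$ by at most one, so (P4)
gives $p_J=L_J^{-1+o(1)}$. Finally, $cn^{1/4}\le L_J\le n$ with
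probability tending to one, so a factor $n^{o(1)}$ is also $L_J^{o(1)}$.
\qed

\section{Conclusions}
\label{sec:conclusion}

A lattice DLA cluster records the arrival time of a typical particle to
within the waiting time for one attachment at that place, up to a
subpolynomial factor, and no more finely. In the plane this waiting time
is the cluster radius to the power $1+o(1)$. Later growth enters the upper
bound only through a factor $\ln M$, because the later particles arrange
themselves so that their potential is nearly constant on the earlier ones.

The record can be read in polylogarithmic parallel time, although no
comparably fast way of growing the cluster is known. One consequence
concerns the possibility, raised in Ref.~\cite{MoMaGr}, of sampling DLA by
a method unrelated to its growth rule. Any such method can be followed by
the algorithm of Sec.~\ref{sec:algorithm}. Producing the cluster alone and
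producing it with dates of the optimal accuracy thus have the same dynamic
exponent.

Several questions remain. For $d\ge3$ we have identified the optimal error
in terms of the growth probabilities, but showing that it is a vanishing
fraction of the mass requires new information about harmonic measure on
DLA clusters. We have not treated off-lattice growth. Finally, the
exponent in Eq.~(\ref{eqn:zrec}) counts the stages of growth for which the
finished cluster holds evidence. Whether every sampler must spend at least
that many parallel steps is open.

\end{document}
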